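# A short proof of the $k-1+1/k$ bound for hypergraph $b$-matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Parekh and Pritchard: weighted $b$-matching with edges of size at most $k$ has a polynomial-time $(k-1+1/k)$-approximation relative to the natural LP. The proof puts a price on each unit of vertex capacity. It then needs only an LP coordinate of value at least $1/k$ and an induction that deletes this one edge. The same induction gives their ratio $k-1$ for $k$-partite instances. As an application of the method, we obtain an LP-relative $(k-1)$-approximation for the weighted intersection of $k\ge2$ matroids given by independence oracles.

## 1 Introduction

In a $k$-uniform hypergraph, a fractional matching can outweigh the best integral one by a factor of at most $k-1+1/k$, and projective planes attain this factor when $k-1$ is a prime power [8]. Parekh and Pritchard [15, 16] extended the bound, with a polynomial-time algorithm, to the case in which each vertex $v$ may be used $b_v$ times. Our aim is a proof of their theorem in which the capacities cause almost no extra work.

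**Problem definition.** Let $k\ge2$. A *$k$-hypergraph* $(V,E)$ has nonempty edges of size at most $k$, and $\delta(v)$ is the set of edges containing $v$. Given $b\in\mathbb Z_{\ge0}^V$, a *$b$-matching* is a set $M\subseteq E$ with $|M\cap\delta(v)|\le b_v$ for every $v$. We seek one of maximum weight. The weights $w$ are nonnegative rationals, which we scale to integers. Writing $x(A)=\sum_{a\in A}x_a$, the natural relaxation is

$$\max\{\,w\cdot x:\ x\in[0,1]^E,\ \ x(\delta(v))\le b_v\ \ \forall v\in V\,\}.\tag{1}$$

An *LP-relative $\rho$-approximation* finds, in polynomial time, an integral solution of weight at least $1/\rho$ times the LP optimum. A hypergraph is *bipartite* if some vertex set meets every edge exactly once. This includes $k$-partite $k$-uniform hypergraphs.

**Our technique.** Each vertex $v$ has $b_v$ slots, initially free, and an edge must buy one slot at each of its vertices. We take an edge of LP value $t\ge1/k$ and compute the gain $g$ it would make by buying the cheapest slots. We delete the edge, raise the prices of those slots by $g$, and recurse. The LP loses at most $g(t+k(1-t))\le g(k-1+1/k)$, and the integral solution always recovers $g$.

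**Our results.** Section 2 proves that $k$-hypergraph $b$-matching has an LP-relative $(k-1+1/k)$-approximation, and that the ratio improves to $k-1$ on bipartite instances. In [15] the result is phrased as the guarantee of a particular algorithm. We prove it, with a different algorithm, in the form of [16, Theorems 1 and 2]. The only outside fact used is that an optimal extreme point of an LP can be found in polynomial time.

The remaining sections are not needed for that proof. Section 3 applies the method to the weighted intersection of $k$ matroids and obtains the LP-relative ratio $k-1$. This bound on the integrality gap was conjectured in [12] (see also [1]). It was known for $k\le3$ [6, 13] and is left open for $k\ge4$ in [5]. The algorithm of Section 2 solves an LP in every round, whereas that of [15] decomposes a single extreme point without looking at the weights. Section 4 recovers this feature too.

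**Related work.** For $b=1$ the bound is due to Füredi [7] for unit weights and to Füredi, Kahn, and Seymour [8] in general. Chan and Lau [4] made it algorithmic by combining an ordering of the edges with the fractional local ratio method [3]. Parekh and Pritchard use that ordering within iterative packing [14]. They maintain a convex combination of solutions under two balance conditions at each vertex, restoring the conditions by a case analysis. The quantity $t+k(1-t)$, and its use with a coordinate $t\ge1/k$, appear in [14, 16]. Section 2 needs no ordering lemma, convex combination, or balance conditions.

The shortest earlier proof we know is that of Cong and Zhao [5], which covers all $k$-matchoids. Like ours, it uses local ratio, solves an LP in each round, and counts the support of an extreme point. It then subtracts from the weights a multiple of the vector $(k-(k-1)x_e)_{e\in E}$ of Anegg, Angelidakis, and Zenklusen [2]. That step requires a Cauchy–Schwarz estimate on the fractional side, a greedy completion and a double count on the integral side, and control of the encoding length of the residual weights. At the cost of adding slot variables, we remove all of these: each round concerns one edge, and prices remain integers no larger than the largest weight. Since only one large coordinate is needed, we also reach the ratio $k-1$, which their averaging argument does not give.

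The price update is not new. It is the rule of Huang and Sellier [11], who keep $b_v$ queues at each vertex and obtain ratio $k$ for an arbitrary arrival order. Our contribution is to put the slots into the LP and let its extreme points choose the order.

## 2 Slot pricing for $b$-matching on $k$-hypergraphs

Let $\rho=k-1+1/k$. We may assume $b_v\le|E|$ for all $v$. Give each vertex $v$ its own set $S_v$ of $b_v$ *slots*, and let $S=\bigcup_v S_v$. For prices $p\in\mathbb R^S$, define

$$\mathrm{LP}(E,p)=\max\{\,w\cdot x-p\cdot y:\ x\in[0,1]^E,\ y\in[0,1]^S,\ \ x(\delta(v))=y(S_v)\ \ \forall v\in V\,\}.\tag{2}$$

Thus $\mathrm{LP}(E,0)$ is the optimum of (1). An integral solution of (2) is a pair $(M,T)$ with $M\subseteq E$ and $T\subseteq S$ that has equally many edges and slots at each vertex. In particular, $M$ is a $b$-matching. The *profit* of the pair is $w(M)-p(T)$.

**Lemma 1.** *If $(x,y)$ is an extreme point of (2) with $x\ne0$, then $x_e\ge1/k$ for some edge $e$.*

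*Proof.* Suppose not. Let $F$ be the support of $x$, and let $W$ be the set of vertices at which $x(\delta(v))$ is a positive integer. Then
$$|W|\le\sum_v x(\delta(v))\le k\,x(F)<|F|,$$
so some nonzero vector $d$ supported on $F$ has $d(\delta(v))=0$ for all $v\in W$.

Change $x$ by $\pm\varepsilon d$. If this changes $x(\delta(v))$, then $y(S_v)=x(\delta(v))$ was not an integer, so $v$ has a fractional slot that can absorb the change. For small $\varepsilon>0$ both signs give feasible points, contradicting extremality. □

---

**Algorithm 1** $\mathrm{PRICE}(E,p)$

1. Find an optimal extreme point $(x,y)$ of (2). If $x=0$, return $(\emptyset,\emptyset)$.
2. Let $e$ maximize $x_e$. Let $C$ consist of one cheapest slot at each vertex of $e$, and put $g=w_e-p(C)$.
3. Obtain $p'$ from $p$ by adding $g$ to each price in $C$. Let $(M,T)=\mathrm{PRICE}(E-e,p')$.
4. If $T$ meets $C$, return $(M,T)$. Otherwise return $(M+e,\,T\cup C)$.

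---

**Lemma 2.** *$\mathrm{PRICE}(E,p)$ returns an integral solution of (2) with profit at least $\mathrm{LP}(E,p)/\rho$.*

*Proof.* We use induction on $|E|$. If $x=0$, then $y=0$ and the optimum is $0$. Otherwise $t:=x_e\ge1/k$ by Lemma 1.

Each $v\in e$ has $y(S_v)\ge t$, and moving $y$-value onto a cheapest slot of $v$ preserves optimality. So we may assume $y_s\ge t$ for all $s\in C$; extremality is not used again.

Subtract $t$ from $x_e$ and from each $y_s$ with $s\in C$. The result is feasible and has value $\mathrm{LP}(E,p)-gt$, so $g\ge0$. It does not use $e$, and it uses at most $1-t$ of each slot in $C$. Evaluating it at the prices $p'$ gives

$$\mathrm{LP}(E-e,p')\ \ge\ \mathrm{LP}(E,p)-g\,\bigl(t+k(1-t)\bigr)\ \ge\ \mathrm{LP}(E,p)-g\rho.\tag{3}$$

By induction, $(M,T)$ has profit at least $\mathrm{LP}(E,p)/\rho-g$ at the prices $p'$. If $T$ meets $C$, returning to the prices $p$ gains at least $g$. If not, returning to $p$ changes nothing, and adding $e$ and $C$ is feasible and gains $g$. □

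**Approximation guarantee.**

**Theorem 1 (Parekh and Pritchard).** *There is an LP-relative $(k-1+1/k)$-approximation for $k$-hypergraph $b$-matching.*

*Proof.* Run $\mathrm{PRICE}(E,0)$ and apply Lemma 2. At most $|E|+1$ LPs are solved. They have polynomial size, because prices remain nonnegative integers and each raised price $p_s+g=w_e-p(C-s)$ is at most $w_e$. □

If each edge $e$ may be taken up to $c_e$ times, the usual reduction applies [16]. Keep the integer part of an optimal LP solution, and run the algorithm on its nonintegral edges with the remaining vertex capacities. The fractional part is feasible for that instance, so the ratio is preserved.

**Improvement for bipartite instances.** Only the count in Lemma 1 changes. We use the linear dependence observed in [4, 16].

**Lemma 3.** *Let $F$ be a nonempty set of edges of a bipartite $k$-hypergraph, and let each vertex of $W\subseteq V$ lie in at least $k$ edges of $F$. Then some nonzero $d$ supported on $F$ has $d(\delta(v))=0$ for all $v\in W$.*

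*Proof.* We have $k|W|\le\sum_{e\in F}|e\cap W|\le k|F|$. If $|W|<|F|$, we are done. Otherwise $|W|=|F|$, and every edge of $F$ consists of $k$ vertices of $W$. Let $U$ meet every edge exactly once. The equations are then dependent, since their sum over $W$ is $k$ times their sum over $W\cap U$. □

**Theorem 2 (Parekh and Pritchard).** *On bipartite $k$-hypergraphs, the ratio in Theorem 1 improves to $k-1$.*

*Proof.* In the proof of Lemma 1, suppose only that every $x_e<1/(k-1)$. Each vertex of $W$ then lies in at least $k$ edges of $F$, so Lemma 3 supplies $d$ and the same contradiction follows. Hence $t\ge1/(k-1)$, and (3) holds with $\rho=k-1$. □

## 3 Application: Matroid intersection

We now seek a heaviest set that is independent in each of $k$ matroids on $E$. Here it is convenient to record the unsold slots and to treat their prices as weights. The thresholds $\theta_i$ below are those of Garg, Jordan, and Svensson [9]. Huang and Sellier [11] use an exchange like the one in our Claim to handle one general matroid.

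An *extended instance* consists of disjoint sets $E,S_1,\dots,S_k$, nonnegative integer weights $w$ on their union, and for each $i$ a matroid $N_i$ on $E\cup S_i$ with rank function $r_i$. The elements of the $S_i$ are the slots. A set $Z$ is *feasible* if $Z\cap(E\cup S_i)$ is independent in $N_i$ for every $i$. Let $L$ be the largest weight of a feasible set of slots, and let

$$\mathrm{LP}=\max\{\,w\cdot z:\ z\ge0,\ \ z(A)\le r_i(A)\ \ \forall i,\ \forall A\subseteq E\cup S_i\,\}.\tag{4}$$

When there are no slots, $L=0$ and (4) is the natural relaxation of $k$-matroid intersection.

**Lemma 4.** *If $z$ is an extreme point of (4) and $E\ne\emptyset$, then some $e\in E$ has $z_e=0$ or $z_e\ge1/(k-1)$.*

*Proof.* Suppose not. Delete the slots of value zero, so that $z$ is positive and still extreme. By submodularity, the tight sets of $N_i$ are closed under union and intersection. Take a maximal chain $\emptyset=T_0\subsetneq T_1\subsetneq\cdots$ of them, and call the sets $T_j\setminus T_{j-1}$ the *blocks* of $N_i$. Every tight set $A$ is a union of blocks: it lies in the top of the chain, and the tight set $T_{j-1}\cup(A\cap T_j)$ must equal $T_{j-1}$ or $T_j$.

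Each block has positive integer $z$-value, so a block inside $E$ has at least $k$ elements. Hence the $k$ matroids have at most $|E|$ such blocks in total. If there are exactly $|E|$, then those of each matroid partition $E$, so the incidence vectors from $N_1$ and from $N_2$ have the same sum. In either case, some nonzero $d\in\mathbb R^E$ sums to zero on every block inside $E$.

Every other block contains a slot, which belongs to no further block. So $d$ extends to a vector that sums to zero on all blocks. Then $z\pm\varepsilon d$ is feasible for small $\varepsilon>0$, a contradiction. □

**Theorem 3.** *There is an LP-relative $(k-1)$-approximation for the weighted intersection of $k\ge2$ matroids given by independence oracles.*

*Proof.* By induction on $|E|$, we find in each extended instance a feasible $Z$ with
$$w(Z)-L\ \ge\ (\mathrm{LP}-L)/(k-1).$$
If $E=\emptyset$, then $\mathrm{LP}=L$, because the nonnegativity and rank constraints of one matroid define an integral polytope [6]. The greedy algorithm finds $Z$ of weight $L$.

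Otherwise take an optimal extreme point $z$ and an element $e$ as in Lemma 4. If $z_e=0$, delete $e$; neither LP nor $L$ changes. So assume $z_e\ge1/(k-1)$, which implies that $e$ is not a loop of any $N_i$.

Let $\theta_i$ be the largest $\theta$ such that the slots of $S_i$ of weight at least $\theta$ span $e$ in $N_i$. Set $\theta_i=0$ if $S_i$ does not span $e$. Put $g=\max\{0,\,w_e-\sum_i\theta_i\}$. Remove $e$ from $E$, and in each $N_i$ let a new slot $e_i$ of weight $\theta_i+g$ take its place. Primes refer to this new instance.

*Claim.* In an independent set $J\ni e_i$ of $N_i'$, we can drop $e_i$ or replace it by an old slot of $S_i$, keeping independence and losing weight at most $g$.

If $\theta_i=0$, drop it. Otherwise the old slots of weight at least $\theta_i$ span $e_i$, while $J-e_i$ does not. So one of these slots is not spanned by $J-e_i$ and can replace $e_i$. This proves the Claim.

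We next show $L'=L+kg$. The Claim gives $L'\le L+kg$. Conversely, add $e_i$ to a heaviest independent subset of $S_i$. If this creates a circuit, its other elements span $e_i$, so the lightest of them weighs at most $\theta_i$; remove that one. This gains at least $g$ for each $i$.

Giving every $e_i$ the value $z_e$ shows $\mathrm{LP}'\ge\mathrm{LP}+(k-1)gz_e\ge\mathrm{LP}+g$. Therefore
$$\mathrm{LP}'-L'\ \ge\ \mathrm{LP}-L-(k-1)g.$$

Let $Z'$ be the set given by induction. If $g>0$ and $Z'$ contains all of $e_1,\dots,e_k$, replace them by $e$. Otherwise apply the Claim to each $e_i\in Z'$, which affects only the $i$th matroid. Either way we obtain a feasible $Z$ and lose at most $(k-1)g$. Thus
$$w(Z)-L\ \ge\ w(Z')-L'+g\ \ge\ (\mathrm{LP}-L)/(k-1).$$

Starting with no slots, every matroid encountered is a relabeled restriction of an input matroid. Weights remain integers bounded by the largest input weight, since $\theta_i+g\le\max\{\theta_i,w_e\}$. The constraints of (4) can be separated by submodular function minimization, so an optimal extreme point can be found in polynomial time [10]. At most $|E|$ such points are needed. □

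## 4 An iterative packing approach with a single LP

We return to $b$-matching and recover the convex decomposition of [15]. We keep the packing scheme of [15, 16] and the ordering of [4], but use one rule for the excluded solutions: at each of its vertices, an edge avoids the most heavily loaded ones. Write $a^+=\max\{a,0\}$.

**Theorem 4 (Parekh and Pritchard).** *Let $x$ be an extreme point of (1) on a $k$-hypergraph. Let $\rho=k-1+1/k$, or $\rho=k-1$ if the hypergraph is bipartite. In polynomial time, and without solving another LP, we can write $x/\rho$ as a convex combination of $b$-matchings.*

*Proof.* Let $\mu=k$, or $\mu=k-1$ in the bipartite case. Discard the edges of value $0$. By extremality, the fractional edges have linearly independent incidence vectors. Any nonempty set $F$ of them therefore covers at least $|F|$ vertices, and some vertex $u$ lies in between $1$ and $\mu$ edges of $F$. (In the bipartite case, apply Lemma 3 to the covered vertices.) Put an edge of largest value in $F\cap\delta(u)$ last in $F$, and order the rest of $F$ in the same way. Place the edges of value $1$ after all the fractional edges.

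Consider an edge $e$ of value $t$, and let $\sigma_v$ be the total value of the earlier edges at $v$. Then
$$t+\sum_{v\in e}\min\{1-t,\sigma_v\}\le\rho.\tag{5}$$
Indeed, if $t\ge1/\mu$, the left side is at most $t+k(1-t)\le\rho$. Otherwise some $u\in e$ has $\sigma_u\le(\mu-1)t$, and the left side is at most $\mu t+(k-1)(1-t)\le\rho$.

We build sets $M_\tau\subseteq E$ for $\tau\in[0,\rho)$, all initially empty. Subsets of $[0,\rho)$ will be finite unions of half-open intervals, and $\lambda$ denotes length. Let $D_v(\tau)=|M_\tau\cap\delta(v)|$. When $e$ is reached, choose for each $v\in e$ a set $X_v$ of length $\min\{1-t,\sigma_v\}$ that carries the largest values of $D_v$. By (5), some set of length $t$ avoids every $X_v$. Add $e$ to $M_\tau$ for all $\tau$ in that set.

*Claim.* At each stage, with $\sigma_v$ the value packed so far at $v$, every integer $j\ge0$ satisfies
$$\Phi_j:=\int_0^\rho(D_v(\tau)-j)^+\,d\tau\ \le\ (\sigma_v-j)^+.$$

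This holds initially, and $\Phi_0=\sigma_v$ always. Suppose we pack $e\ni v$, and let $j\ge1$. The set $A=\{\tau:D_v(\tau)\ge j\}$ has length $\Phi_{j-1}-\Phi_j\le\sigma_v$. If $A\subseteq X_v$, then $\Phi_j$ does not change. Otherwise $X_v\subsetneq A$, so $\lambda(X_v)=1-t$, and the new value of $\Phi_j$ is at most
$$\Phi_j+\lambda(A)-(1-t)=\Phi_{j-1}-1+t\le(\sigma_v+t-j)^+.$$
This proves the Claim.

At the end, taking $j=b_v$ shows that every $M_\tau$ is a $b$-matching. For uniformly random $\tau$, each edge $e$ lies in $M_\tau$ with probability $x_e/\rho$.

Each chosen set can be formed from existing intervals by cutting at most one, so each edge adds at most $k+1$ breakpoints. These are multiples of $1/(kq)$, where $q$ is the least common denominator of $x$. The construction therefore takes polynomial time. □
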